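# How many controls can be discarded? A sharp threshold for undersampling with unbalanced treatment assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When few units are treated, researchers often discard most controls and calibrate the fitted propensity score afterwards. We determine what this costs the best possible estimator. Suppose that about $n$ units are treated, $m\ge n$ controls are kept, and some machine learning method fits the nuisance functions with error $\delta$. For every model and every estimand under quadratic loss, the undersampled data attain the minimax risk of an oracle that samples from the calibrated covariate distribution and knows it. The price is the classical case-control discount in the sample size and a factor $\exp(Cn^2\delta^4/m)$. The threshold $m\asymp n^2\delta^4$ is sharp. Slightly below it, undersampling can turn a $\sqrt n$-estimable average treatment effect into one that no estimator recovers faster than $\delta^2$. Thus, of the order of $1+n\delta^4$ controls per treated unit are sufficient and, in the worst case, necessary.

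**JEL codes:** C14, C21, C44, C55

## 1 Introduction

Evaluations of a costly intervention often combine a small treated group with a very large register of controls. A standard response is to undersample the controls, fit a machine learning (ML) model, and correct its predictions by Bayes' rule (Dal Pozzolo et al., 2015). Ballinari (2024) introduced this device into the double machine learning (DML) estimator of Chernozhukov et al. (2018). He showed that the resulting CU-DML estimator of the average treatment effect (ATE) remains efficient. His result concerns one estimator and one estimand, with a fixed share of treated and the usual product condition on the ML errors. It leaves open whether the discarded controls contain information that a better estimator could use, and how many of them should be kept.

The answer is known in particular models. In parametric problems, $r$ controls per case retain a fraction of about $r/(r+1)$ of the information (Ury, 1975). Wang (2020) proves that undersampling is harmless in logistic regression with rare events when $r\to\infty$, and conjectures that his conclusions hold more generally. Chatterji et al. (2023) show that undersampling is rate optimal in a nonparametric classification problem. Holzmann and Meister (2026) obtain minimax rates for Hölder density ratios with arbitrary sample sizes. Zhang et al. (2023) extend doubly robust inference to a vanishing share of labeled units. However, knowledge of the covariate distribution is valuable in harder problems (Robins et al., 2008; Javanmard and Montanari, 2018), and undersampling gives up exactly this knowledge.

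In this paper, we give an answer that covers all models at once. It depends only on
$$\Lambda=\frac{n^2\delta^4}{m},$$
where $n$ is the order of the number of treated, $m$ is the number of retained controls, and $\delta$ is the error of an arbitrary ML method. When $\Lambda$ is small, the classical rule holds for every estimand under quadratic loss, including the constant in the minimax risk. This covers estimands that cannot be estimated at the parametric rate, such as conditional effects. When $\Lambda\to\infty$, however slowly, we construct a model in which undersampling inflates the risk for the ATE without bound. A bounded number of controls per treated unit is therefore safe in every model exactly when $\delta=O(n^{-1/4})$, the rate familiar from DML.

We borrow two ideas. Localization around a pilot estimate comes from the theory of asymptotic equivalence, where the rate $n^{-1/4}$ appears for Hölder classes (Brown and Low, 1996; Nussbaum, 1996). Comparing experiments one observation at a time through a $\chi^2$-type quantity comes from the "less noisy" order on channels (Körner and Marton, 1977; Makur and Polyanskiy, 2018). Our main tool is an approximate comparison of this kind whose error multiplies the Bayes risk. Since the error is not additive, the comparison remains informative at any rate of convergence.

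## 2 Calibrated minimax estimator

### 2.1 Notation and causal identification

Each unit has covariates $X$, a binary treatment $D$ and potential outcomes $Y^0,Y^1$. We take the total sample size to be Poisson. The expected number of controls is $N$, and their covariates have an arbitrary unknown distribution $F$. The pairs $(X,Y)$ of the treated form an independent Poisson process with intensity
$$n\,\nu(x,y)\,F(dx)\,\rho(dy),$$
where $\rho$ is a fixed probability measure on $\mathbb R$. The scales $n$ and $N$ are known. The function $\nu$ collects the nuisance functions. With $w(x)=\int\nu(x,y)\rho(dy)$, the propensity score is $p=nw/(N+nw)$. The treated outcome has conditional density $\nu/w$ and conditional mean $\mu_1=\int y\nu\,d\rho/w$.

A *model* is a known set $\mathcal V$ of functions that contains $\nu$. It may change with $n$.

**Assumption 1 (Identification and boundedness).**

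(i) $Y=DY^1+(1-D)Y^0$, and $(Y^0,Y^1)$ is independent of $D$ given $X$.

(ii) There are a function $\omega(y)\ge1$ and constants $W\le B$ such that $\int(\omega^5+y^2)\,d\rho\le B$, and every $\nu\in\mathcal V$ satisfies $1/\omega\le\nu\le\omega$ and $w\le W$.

Part (ii) implies $1/B\le w\le B$. This is common support relative to the share of treated, which may be arbitrarily small. Throughout, $c$ and $C$ are positive constants that depend only on $B$. We measure nuisance errors by
$$d_x(\nu,\nu')^2=\int\{\nu(x,y)-\nu'(x,y)\}^2\,\omega(y)^3\rho(dy).$$
For binary outcomes, or Gaussian outcomes with bounded mean and known variance, $d_x$ is equivalent to $|w(x)-w'(x)|+|\mu_1(x)-\mu_1'(x)|$.

An *estimand* is any map $\psi$ from $\mathcal V$ to a Hilbert space, and the loss is $|\widehat\psi-\psi(\nu)|^2$. Examples are the propensity odds $w$, a coefficient in a sparse model, and $\mu_1$ at a point or as an element of an $L^2$ space. The last two give conditional treatment effects after subtracting the control regression. For the ATE, with $\lambda=\mathbb P[D=1]$,
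$$\theta=(1-\lambda)\big(\vartheta-\mathbb E[Y|D=0]\big)+\lambda\,\mathbb E[Y^1-Y^0|D=1],\qquad \vartheta=\int\mu_1\,dF .$$
When few units are treated, the difficult term is the counterfactual mean $\vartheta$, and we state the ATE results for it.

To avoid questions of measurability we take $\mathcal V$ to be finite. No constant depends on its cardinality. A compact model with a continuous estimand is handled by applying the estimator to a fine net, with $2\delta$ in place of $\delta$. This adds an arbitrarily small term to the risk bounds.

### 2.2 Oracle benchmark

For a finite measure $G$, consider an oracle that knows $G$ and observes a Poisson process with intensity $\nu(x,y)G(dx)\rho(dy)$. Its minimax risk is
$$R(\psi,G)=\inf_T\max_{\nu\in\mathcal V}\mathbb E_\nu|T-\psi(\nu)|^2 .$$
The oracle with $G=nF$ can simulate any number of controls from any fixed control population with covariate distribution $F$. Hence $R(\psi,nF)$ is a lower bound on the maximal risk of every estimator that uses the full dataset, however large $N$ is. For the counterfactual mean, the benchmark without restrictions on the covariates is
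$$R^*(t)=\sup_G R\Big(\int\mu_1\,dG,\ tG\Big),$$
where $G$ ranges over probability measures. By thinning, $R^*$ is non-increasing.

### 2.3 Calibrated minimax estimator

Let $m\ge12$ be an integer with $n\le m\le N$, and put $r=m/n$. If each control is kept with probability $\gamma=m/N$, the propensity score in the retained data is $p_S=w/(r+w)$. Given $\eta\in(0,1/2]$ and an error level $\delta$, the estimator is defined as follows.

**Step 1.** Undersample the controls. Assign each retained unit to a training fold with probability $\eta$. Index the other retained units by $i=1,\dots,M$ in random order.

**Step 2.** On the training fold, fit $p_S$ and the conditional density of the treated outcome by any ML method. Calibrate by setting $\widehat w=r\widehat p_S/(1-\widehat p_S)$. Let $\widehat\nu$ be $\widehat w$ times the fitted density. The fits are constrained so that $1/\omega\le\widehat\nu\le\omega$.

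**Step 3.** Keep the part of the model that is close to the fit:
$$\widehat{\mathcal V}=\Big\{\nu'\in\mathcal V:\ \sum_{i=1}^M d_{X_i}(\nu',\widehat\nu)^4\le m\delta^4\Big\}.$$

**Step 4.** Hold $X_1,\dots,X_M$ fixed and use the likelihood
$$\prod_{i=1}^M\frac{r^{1-D_i}\,\nu'(X_i,Y_i)^{D_i}}{r+w'(X_i)}.$$
Choose a prior on $\widehat{\mathcal V}$ that maximizes the Bayes risk, and let $\widehat\psi$ be the posterior mean of $\psi$. If $\widehat{\mathcal V}$ is empty, return any value of $\psi$.

The estimator uses neither $F$ nor the discarded controls. Let $\mathcal G$ denote the training fold together with $X_1,\dots,X_M$. With $m'=(1-\eta)m$, the *calibrated covariate measure* $\widehat F$ places mass $\{1-\widehat p_S(X_i)\}/m'$ at each $X_i$. If $\widehat p_S=p_S$, its expectation is $F$.

To estimate $\vartheta$, apply Step 4 to $\psi=\int\mu_1\,d\widehat F$ and add a doubly robust correction:
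$$\widehat\vartheta=\widehat\psi+\frac1{m'}\sum_{i=1}^M\{\widehat p_S(X_i)-D_i\}\,\widehat\mu_1(X_i).$$

### 2.4 Finite sample results

Define the discounted sample sizes
$$n_j=(1-\eta)^j\,\frac{r}{r+W}\,n .$$

**Theorem 1.** *Let Assumption 1 hold, and let $\psi$ be any estimand, possibly depending on $\mathcal G$. On the event $\nu\in\widehat{\mathcal V}$,*
$$\mathbb E\big[|\widehat\psi-\psi(\nu)|^2\,\big|\,\mathcal G\big]\le e^{C\Lambda/\eta}\,R(\psi,n_6\widehat F).$$

All proofs are in the appendices. Theorem 1 imposes no smoothness, sparsity, convexity or entropy condition, and no regularity of the estimand. If $\Lambda\to0$ for each fixed $\eta$, the exponential factor tends to one. Undersampling then costs at most a fraction of the treated that is arbitrarily close to $W/(r+W)$, the upper bound on $p_S$. If in addition $r\to\infty$, this fraction vanishes.

The size of $\Lambda$ has a simple explanation. An oracle that samples from $\widehat F$ draws about $n^2/m$ units twice, whereas the data contain each unit once. Coupling the two experiments would therefore require $m\gg n^2$. To first order, however, a repeated draw carries only ordinary Fisher information, which the discount pays for. What remains is of size $\delta^4$ per repetition.

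The next result replaces $\widehat F$ by the true $F$. It therefore also applies when the benchmark relies on properties of $F$, such as a density bounded away from zero. For a class $\mathcal U$ of functions and independent random signs $\sigma_i$, define the worst-case Rademacher complexity
$$\mathfrak R_k(\mathcal U)=\sup_{z_1,\dots,z_k}\mathbb E\sup_{f\in\mathcal U}\Big|\frac1k\sum_{i=1}^k\sigma_if(z_i)\Big|.$$
Write $\epsilon_m=C/(\eta m^3)+2e^{-c\eta^2m}$.

**Assumption 2 (Uniform accuracy of the ML estimators).** With probability at least $1-\epsilon$, $\sup_{x,y}|\nu/\widehat\nu-1|\le\delta$, where $\delta\le\eta$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. In Step 3 use $\widehat{\mathcal V}=\{\nu'\in\mathcal V:\sup|\nu'/\widehat\nu-1|\le\delta\}$, and put $\mathfrak r=\mathfrak R_m(\{\nu'/\widehat\nu-1:\nu'\in\widehat{\mathcal V}\})$. With probability at least $1-\epsilon-\epsilon_m$, for every estimand $\psi$,*
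$$\mathbb E\big[|\widehat\psi-\psi(\nu)|^2\,\big|\,\mathcal G\big]\le\exp\Big\{\frac C\eta\big(\Lambda+n\mathfrak r^2\log^3m\big)\Big\}\,R(\psi,n_{12}F).$$

We always have $\mathfrak r^2\le2\delta^2H/m$ with $H=\log(2|\mathcal V|)$. If $\delta^2\asymp H/n$, the exponent is of order $H^2\log^3m/m$. For binary outcomes and Hölder classes of smoothness $s>q/2$ on $[0,1]^q$, Dudley's entropy bound gives $\mathfrak r=O(\delta^{1-q/(2s)}m^{-1/2})$. At the usual rate $\delta\asymp(\log n/n)^{s/(2s+q)}$, the exponent then tends to zero already with one control per treated unit.

For the ATE with unrestricted covariates, no complexity condition is needed.

**Assumption 3 (Average accuracy of the ML estimators).** With probability at least $1-\epsilon$,
$$\int d_x(\nu,\widehat\nu)^2F(dx)\le\delta^2\qquad\text{and}\qquad\sum_{i=1}^Md_{X_i}(\nu,\widehat\nu)^4\le m\delta^4 .$$

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $\delta\le r\eta/2$. There is an event $\mathcal E$ of probability at least $1-\epsilon-\epsilon_m$ such that*
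$$\mathbb E\big[(\widehat\vartheta-\vartheta)^2\,\mathbf 1_{\mathcal E}\big]^{1/2}\le(1+\eta)\,e^{C\Lambda/\eta}\sqrt{R^*(n_7)}+C\sqrt{\frac{1+\Lambda}{m}} .$$

If $\Lambda$ is bounded, the condition $\delta\le r\eta/2$ holds for large $n$. The last term is then $O(n^{-1/2})$, and it is $o(n^{-1/2})$ when $r\to\infty$. The result is of most interest when $\delta\gg n^{-1/4}$, where the theory of DML gives only the rate $\delta^2$. Whatever better rate is possible with infinitely many controls is already possible with $n^2\delta^4$ of them.

## 3 Worst-case study

In this section, we show that neither the discount nor the threshold can be improved.

The discount is already attained in the classical two-cell model. Let $X=\pm1$, $F(x)=(1+fx)/2$ and $w(x)=W_0(1+\beta x)$. At $\beta=f=0$, the oracle has Fisher information $nW_0$ for $\beta$. In the undersampled data, the treated carry information $nW_0$ about $\beta+f$, and the controls carry information $m$ about $f$. The efficient information for $\beta$ is therefore $nW_0\,r/(r+W_0)$, and $W_0$ can be taken arbitrarily close to $W$.

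For the threshold, we allow more estimators than those of Section 2. CU-DML returns to the discarded controls in order to average a fitted function over them. We grant such an average without any sampling error.

**Theorem 4.** *Let $m\ge n\ge1$, $0<\delta\le1/2$ and $K<\infty$. There is a finite model with binary outcomes, $Y^0=0$ and $|\nu-1|\le\delta$ for which the following hold, with absolute constants.*

*(i) For every $t>0$,*
$$R^*(t)\le \frac Ct+C\delta^4\exp\Big(-\frac{c\,t\delta^2}{\sqrt m}\Big).$$

*(ii) Let $\widetilde\vartheta=T+\int g\,dF$, where the number $T$ and the function $g$, with $|g|\le K$, are computed in any way from the undersampled data. Then, for some $\nu\in\mathcal V$ and some $F$,*
$$\mathbb P\big[\,|\widetilde\vartheta-\vartheta|\ge\delta^2/10\,\big]\ge1/4 .$$

In this model, the trivial fit $\widehat\nu=1$ satisfies Assumption 3 with $3\delta$ in place of $\delta$ and with $\epsilon\le e^{-cm}$. Since $n\delta^4\ge\Lambda$, part (i) gives, for every fixed $a>0$,
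$$R^*(an)\le C\delta^4\Big(\frac1{a\Lambda}+e^{-ca\sqrt\Lambda}\Big).$$
This is $o(\delta^4)$ whenever $\Lambda\to\infty$, while by part (ii) the undersampled risk is at least of order $\delta^4$. The thresholds in Theorems 3 and 4 thus agree, without a logarithmic gap.

If $\Lambda\gg\log^2n$, the oracle attains the parametric rate. By Theorem 3, so does a feasible estimator that keeps $n^2\delta^4$ controls. For example, with $\delta=n^{-1/6}$, keeping $n^{4/3}$ controls gives error $n^{-1/2}$, while keeping $n^{4/3}/\log^3n$ leaves error $n^{-1/3}$. With constant $\delta$, keeping $n^2$ controls gives error $n^{-1/2}$, while keeping $n^2/\log^3n$ rules out consistency.

The quantity $n^2\delta^4$ is implicit in the results of Bhattacharya and Valiant (2015) on testing whether two discrete samples of unequal size have the same distribution. Separations between known and unknown covariate distributions also occur in classification (Golovnev et al., 2019). Our example must in addition be $\sqrt n$-estimable under every known covariate distribution. We obtain this from two standard properties of Reed–Solomon codes, limited independence and list decoding.

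## 4 Conclusion

This paper determines how many controls an unbalanced study needs. With ML error $\delta$, of the order of $1+n\delta^4$ controls per treated unit suffice in every model, and some models require that many. Above this threshold, the cost of undersampling is at most the one known from parametric case-control studies. In this sense, the conclusion of Wang (2020) on undersampling extends to general models when $\delta=O(n^{-1/4})$, and it can fail for every slower rate.

The results concern information and not computation, since Step 4 is generally expensive. They are proved for quadratic loss. The lower bound is a worst case over models, so a given model may need fewer controls, and we do not claim that the complexity term in Theorem 2 is sharp. Future work could look for tractable estimators with the same guarantees and extend the comparison to policy regret.

## A Appendix: Proofs

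Since $\mathcal V$ is finite, we may assume that $\psi$ takes values in a Euclidean space. For a prior on $\mathcal V$, write $\langle\cdot\rangle$ for the prior mean and $V=\min_z\langle|\psi-z|^2\rangle$ for the prior variance. The *gain* $\Delta$ of an experiment is $V$ minus its Bayes risk. Center $\psi$ so that $\langle\psi\rangle=0$. If the law $P_\nu$ of the data has a positive density $L=L_\nu$ with respect to a probability measure $P_*$, then
$$\Delta=\int\frac{|\langle\psi L\rangle|^2}{\langle L\rangle}\,dP_* .\tag{A1}$$

**Lemma A1.** *Suppose that $L=1+\ell+\xi$ with $\langle\ell\rangle=0$. Suppose also that $\int\langle\xi^2\rangle\,dP\le\kappa$ for $P=P_*$ and for $P=P_{\nu'}$, for every $\nu'\in\mathcal V$. Put $J=\int|\langle\psi\ell\rangle|^2dP_*$. Then*
$$\Delta\le(1+\eta)^2J+5V\kappa/\eta\qquad\text{and}\qquad J\le(1+\eta)^2\Delta+5V\kappa/\eta .$$

*Proof.* Let $t=\langle L\rangle=1+\langle\xi\rangle$, $g=|\langle\psi L\rangle|^2/t$ and $I=\int gt\,dP_*$. By the Cauchy–Schwarz inequality, $g\le\langle|\psi|^2L\rangle$. Hence
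$$\int g\,(t-1)^2dP_*\le V\max_{\nu'}\int\langle\xi\rangle^2dP_{\nu'}\le V\kappa .$$
For $0<\eta\le1$ and all real $t$,
$$1\le(1+\eta)t+(t-1)^2/\eta,\qquad t\le1+\eta+(t-1)^2/\eta .$$
Multiply both inequalities by $g$ and integrate. Each of $\Delta$ and $I$ is then at most $1+\eta$ times the other, plus $V\kappa/\eta$.

Next, $\langle\psi L\rangle=\langle\psi\ell\rangle+\langle\psi\xi\rangle$, so $|\sqrt I-\sqrt J|\le\sqrt{V\kappa}$. Each of $I$ and $J$ is therefore at most $1+\eta$ times the other, plus $2V\kappa/\eta$. Combining the two comparisons proves the lemma. ∎

For a covariate value $x$, we compare two experiments.

- The *undersampled experiment* reveals $(D,DY)$. Here $D=0$ with probability $r/(r+w(x))$, and on $D=1$ the outcome has sub-density $\nu(x,y)/(r+w(x))$.
- The *oracle experiment* reveals a Poisson process of outcomes with intensity $a\,\nu(x,y)\rho(dy)$, where
$$a=a(x)=\frac{(1-\eta)^5\,r}{(r+W)(r+\widehat w(x))}\le\frac1r .$$

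The number $a(X_i)$ is exactly the mass that unit $i$ contributes to $n_6\widehat F$.

**Lemma A2.** *Fix $x$ and $\widehat\nu$, and write $d=d_x(\nu,\widehat\nu)$. For every prior, the gains of the oracle and undersampled experiments satisfy*
$$\Delta_O\le\Delta_U+\frac{C\,V\langle d^4\rangle}{\eta r^2}.$$

*Proof.* We suppress $x$ and expand both likelihoods around the prior mean. Let $\bar\nu=\langle\nu\rangle$, $\bar w=\langle w\rangle$, $h=\nu/\bar\nu-1$ and $s^2=\int h^2\omega\,d\rho$. Since $1/\omega\le\bar\nu\le\omega$, we have $s\le d_x(\nu,\bar\nu)\le d+\langle d\rangle$, and
$$\langle h\rangle=0,\qquad 0<1+h\le\omega^2,\qquad|w-\bar w|\le\sqrt B\,s,\qquad\langle s^4\rangle\le16\langle d^4\rangle .$$
Put $u=\langle\psi h\rangle$ and $U=\int|u|^2\bar\nu\,d\rho$, so that $U\le V\langle s^2\rangle$. In each experiment, let $P_*$ be the law under $\bar\nu$.

*Oracle experiment.* Denote the observed points by $y_1,\dots,y_k$. Put $h_j=h(y_j)$ and $b=a(w-\bar w)$, so that $|b|\le\min(B,a\sqrt B s)$. Then $L=e^{-b}\prod_j(1+h_j)$. With $\ell=\sum_jh_j-b$, the remainder is
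$$\xi=e^{-b}\sum_{j<l}h_jh_l\prod_{v>l}(1+h_v)+(e^{-b}-1)\sum_jh_j+(e^{-b}-1+b).$$
The square of the double sum is at most $k^2\sum_{j<l}h_j^2h_l^2\prod_{v\ne j,l}\omega(y_v)^4$. Under $P_*$ and every $P_{\nu'}$, the intensity is at most $a\omega\,d\rho$. Since $\int\omega^5d\rho\le B$, the second moment of the double sum is at most
$$\sum_{k\ge2}\frac{a^k}{k!}\,k^4B^{k-2}s^4\le Ca^2s^4 .$$
The second moment of $\sum_jh_j$ is at most $Cas^2$, so the other two terms contribute at most $Ca^3s^4$. Lemma A1 therefore applies with $\kappa=C\langle d^4\rangle/r^2$. The variance formula for Poisson sums gives $J_O=aU$.

*Undersampled experiment.* Now put $b=(w-\bar w)/(r+\bar w)$. Then $L=\{1+Dh(Y)\}/(1+b)$. With $\ell=Dh(Y)-b$, the remainder is $\xi=-\ell b/(1+b)$. We have $|b|\le\sqrt Bs/r$ and $1/(1+b)\le1+B$. Under $P_*$ and every $P_{\nu'}$, the second moment of $\ell$ is at most $Cs^2/r$. So Lemma A1 again applies with $\kappa=C\langle d^4\rangle/r^2$. Here $J_U$ is the variance of $Du(Y)$ under $P_*$. By the Cauchy–Schwarz inequality,
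$$J_U=\frac U{r+\bar w}-\frac{|\int u\bar\nu\,d\rho|^2}{(r+\bar w)^2}\ge\frac{rU}{(r+\bar w)^2}.$$

*Comparison.* Since $\bar w\le W$ and $|\bar w-\widehat w|\le\langle d\rangle$,
$$\frac a{(1-\eta)^5}\le\frac r{(r+\bar w)^2}\cdot\frac{r+\bar w}{r+\widehat w}\le\frac r{(r+\bar w)^2}\Big(1+\eta+\frac{\langle d\rangle^2}{\eta r^2}\Big).$$
Multiply by $U$ and use $U\langle d\rangle^2\le4V\langle d^4\rangle$. This gives
$$J_O\le(1-\eta)^5(1+\eta)J_U+\frac{CV\langle d^4\rangle}{\eta r^2}.$$
Apply the first inequality of Lemma A1 to $\Delta_O$ and the second to $J_U$. The resulting coefficient of $\Delta_U$ is $(1-\eta)^5(1+\eta)^5\le1$. ∎

**Lemma A3.** *Fix $x_1,\dots,x_M$ and $\widehat\nu$, and write $d_i=d_{x_i}(\nu,\widehat\nu)$. Consider a prior under which $\sum_id_i^4\le S$ almost surely. Let $b_U$ and $b_O$ be the Bayes risks from independent undersampled experiments and from independent oracle experiments at $x_1,\dots,x_M$. Then*
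$$b_U\le\exp\{CS/(\eta r^2)\}\,b_O .$$

*Proof.* At each $x_i$, independently, run the oracle experiment with probability $t$ and the undersampled experiment otherwise. Reveal which one was run. The Bayes risk $\phi(t)$ is a polynomial in $t$, with $\phi(0)=b_U$ and $\phi(1)=b_O$.

Let the subscript $-i$ refer to the posterior given all experiments except the $i$th. Let the subscript $+$ refer to the posterior given all of them. Differentiating in each of the $M$ switching probabilities, and applying Lemma A2 with the posterior $-i$ as the prior, gives
$$-\phi'(t)=\sum_i\mathbb E\big[\Delta_{O,-i}-\Delta_{U,-i}\big]\le\frac C{\eta r^2}\sum_i\mathbb E\big[V_{-i}\langle d_i^4\rangle_{-i}\big].\tag{A2}$$

The terms on the right involve different posteriors, and we now pass to a common one. Let $A_i$ be the event that experiment $i$ records no treated outcome. In either experiment and for every $\nu$, its probability is at least $c_0=e^{-B}$. By Bayes' rule, on $A_i$ the posterior $+$ is at least $c_0$ times the posterior $-i$, as a measure. On $A_i$ we thus have $V_+\ge c_0V_{-i}$ and $\langle d_i^4\rangle_+\ge c_0\langle d_i^4\rangle_{-i}$. Since $A_i$ has probability at least $c_0$ given the other experiments,
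$$c_0^3\sum_i\mathbb E\big[V_{-i}\langle d_i^4\rangle_{-i}\big]\le\mathbb E\Big[V_+\Big\langle\sum_id_i^4\Big\rangle_+\Big]\le S\,\phi(t).$$
Together with (A2), this gives $-\phi'\le CS\phi/(\eta r^2)$. Integrating over $[0,1]$ proves the lemma. ∎

*Proof of Theorem 1.* Given $\mathcal G$, the pairs $(D_i,D_iY_i)$ are independent undersampled experiments at $X_1,\dots,X_M$. For a finite parameter set, a least favorable prior exists, and a minimax rule is Bayes with respect to it (Ferguson, 1967, Chapter 2). The conditional laws are mutually absolutely continuous, so the Bayes rule is almost surely unique and equals the posterior mean. The prior can be chosen measurably, because the Bayes risk is continuous in the prior and measurable in $\mathcal G$.

It follows that the conditional risk of $\widehat\psi$ at any $\nu\in\widehat{\mathcal V}$ is at most the Bayes risk $b_U$ of the prior chosen in Step 4. Apply Lemma A3 with $S=m\delta^4$, so that $S/r^2=\Lambda$. The superposition of the $M$ oracle experiments is the Poisson process of Section 2.2 with $G=n_6\widehat F$. Hence $b_O\le R(\psi,n_6\widehat F)$. ∎

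*Proof of Theorem 2.* Condition on a training fold for which the inequality in Assumption 2 holds. Let $n'=(1-\eta)n$. The points $X_i$ form a Poisson process with intensity $n'(r+w)F$. Except with probability $2e^{-c\eta^2m}$, we have $|M/\mathbb EM-1|\le\eta$, and so $m/4\le M\le Cm$. Condition also on such an $M$. The $X_i$ are then i.i.d.

On $\widehat{\mathcal V}$ we have $d_x(\nu',\widehat\nu)\le\sqrt B\delta$, so Lemma A3 applies with $S=Cm\delta^4$. Write $b(G)$ for the oracle's Bayes risk with measure $G$. As in the previous proof, it remains to show that for every prior on $\widehat{\mathcal V}$,
$$b(n_6\widehat F)\le e^\Gamma\,b(n_{12}F),\qquad\Gamma=C\eta^{-1}n\mathfrak r^2\log^3m .\tag{A3}$$

*Comparison of quadratic forms.* Theorem 1 of Srebro et al. (2010), applied to the squared loss, states the following. Let $\mathcal H$ be a class with $h^2\le\beta$, and let $\mathbb E_M$ denote the average over $M\ge3$ i.i.d. observations. With probability at least $1-\alpha$, for all $h\in\mathcal H$,
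$$\mathbb Eh^2\le\mathbb E_Mh^2+C\big(\sqrt{\tau\,\mathbb E_Mh^2}+\tau\big),\qquad\tau=\mathfrak R_M(\mathcal H)^2\log^3M+\frac{\beta\log(1/\alpha)}M .$$
By Khintchine's inequality we may take $\beta=2M\mathfrak R_M(\mathcal H)^2$. With $\alpha=M^{-3}$ we obtain
$$\mathbb Eh^2\le(1+\eta)\mathbb E_Mh^2+C\eta^{-1}\mathfrak R_M(\mathcal H)^2\log^3M .\tag{A4}$$

Let $\mathcal U$ be the absolutely convex hull of $\{\nu'/\widehat\nu-1:\nu'\in\widehat{\mathcal V}\}$. For $f\in\mathcal U$, put $q_f(x)=\int f^2\widehat\nu\,d\rho$. Draw auxiliary outcomes $\widetilde Y_i$ from the density $\widehat\nu(X_i,\cdot)/\widehat w(X_i)$, and apply (A4) to the pairs $(X_i,\widetilde Y_i)$ and the class $\mathcal H=\{\widehat p_S^{1/2}f:f\in\mathcal U\}$.

Passing to the absolutely convex hull does not change $\mathfrak R_k$. Moreover, $\mathfrak R_k$ is non-increasing and $k\mathfrak R_k$ is non-decreasing in $k$. Since $\widehat p_S\le B/r$, the contraction principle gives $\mathfrak R_M(\mathcal H)^2\le C\mathfrak r^2/r$. For $h=\widehat p_S^{1/2}f$,
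$$M\,\mathbb Eh^2=\frac M{\mathbb EM}\,n'\!\int q_f\,\frac{r+w}{r+\widehat w}\,dF\ge(1-\eta)^2n'\!\int q_f\,dF,$$
$$\mathbb E[M\,\mathbb E_Mh^2\,|\,\mathcal G]=n'\!\int q_f\,d\widehat F .$$
We claim that, except with probability $2/(\eta M^3)$,
$$(1-\eta)^4\int q_f\,dF\le\int q_f\,d\widehat F+\Gamma/n\qquad\text{for all }f\in\mathcal U.\tag{A5}$$
Suppose that the covariates are such that some $f$ violates (A5). By Markov's inequality, $M\,\mathbb E_Mh^2\le(1+\eta)n'\int q_f\,d\widehat F$ with conditional probability at least $\eta/2$. If the constant in $\Gamma$ is large enough, (A4) then fails. Since (A4) fails with probability at most $M^{-3}$, the claim follows.

*Comparison of gains.* For any prior on $\widehat{\mathcal V}$, center $\psi$ and set $g(x)=\int|\langle\psi\nu\rangle|^2/\langle\nu\rangle\,d\rho$. Let $V_l$ be the variance of the coordinate $\psi_l$, and omit coordinates with $V_l=0$. The function $f_l=\langle\psi_l(\nu/\widehat\nu-1)\rangle/\sqrt{V_l}$ belongs to $\mathcal U$. Because $|\langle\nu\rangle/\widehat\nu-1|\le\eta$,
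$$(1-\eta)\sum_lV_l\,q_{f_l}\le g\le(1-\eta)^{-1}\sum_lV_l\,q_{f_l}.$$
Thus (A5) implies, simultaneously for all priors and estimands,
$$n_{12}\int g\,dF\le n_6\int g\,d\widehat F+\Gamma V.\tag{A6}$$

*Interpolation.* For a fixed finite measure $G$ and $k\to\infty$, the oracle with measure $G/k$ has gain $k^{-1}\int g\,dG+O(k^{-2})$, uniformly over priors. Indeed, $\psi$ is bounded, so in (A1) samples with no point or with at least two points contribute $O(k^{-2})$. Samples with one point contribute the leading term, up to $O(k^{-2})$.

Let $b_j=b\big((1-j/k)\,n_6\widehat F+(j/k)\,n_{12}F\big)$. The experiments $j$ and $j+1$ share a common part. To it, the first adds an independent piece with measure $n_6\widehat F/k$, and the second adds one with measure $n_{12}F/k$. Apply (A6) to the posterior given the common part, whose expected variance is $b_{j+1}+O(1/k)$. We obtain
$$b_j\le(1+\Gamma/k)\,b_{j+1}+O(k^{-2}).$$
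Iterating and letting $k\to\infty$ proves (A3). ∎

*Proof of Theorem 3.* Condition on a training fold with $\int d_x(\nu,\widehat\nu)^2dF\le\delta^2$. For a bounded function $f$, the formulas for Poisson sums give
$$\mathbb E\int f\,d\widehat F=\int f\,dF+\int f\,\frac{w-\widehat w}{r+\widehat w}\,dF,\qquad\mathrm{Var}\int f\,d\widehat F\le\frac{C\sup f^2}m .\tag{A7}$$
Assumption 1 also gives $|\mu_1|,|\widehat\mu_1|\le C$, $|w-\widehat w|\le d_x(\nu,\widehat\nu)$ and $|\mu_1-\widehat\mu_1|\le Cd_x(\nu,\widehat\nu)$.

Let $Z$ be the total mass of $\widehat F$. By (A7), $|\mathbb EZ-1|\le\delta/r\le\eta/2$. The summands of $Z$ are at most $2/m$, so Bernstein's inequality gives $|Z-1|\le\eta$ except with probability $2e^{-c\eta^2m}$. Let $\mathcal E$ be the intersection of this event with the event in Assumption 3. It is determined by $\mathcal G$. We decompose the error as
$$\widehat\vartheta-\vartheta=\underbrace{\widehat\psi-\int\mu_1d\widehat F}_{(A)}+\underbrace{\int(\mu_1-\widehat\mu_1)\,d(\widehat F-F)}_{(B)}+\underbrace{\frac1{m'}\sum_i(1-D_i)\widehat\mu_1(X_i)-\int\widehat\mu_1dF}_{(C)} .$$
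Term (A) is bounded by Theorem 1. Since $\widehat F/Z$ is a probability measure, on $\mathcal E$ we have
$$R(\psi,n_6\widehat F)\le Z^2R^*(n_6Z)\le(1+\eta)^2R^*(n_7).$$
By (A7), term (B) has variance at most $C/m$, and its mean is at most $C\delta^2/r=C\sqrt{\Lambda/m}$ in absolute value. Term (C) has mean zero and variance at most $C/m$. Minkowski's inequality completes the proof. ∎

## B Appendix: Details on the worst-case study

This appendix proves Theorem 4.

### B.1 The model

Let $k=12m+2$, and let $q\ge3k^2$ be a large prime, chosen in Section B.3. The covariate space is $\mathbb F_q^2$, and $\rho$ is uniform on $\{0,1\}$. For a polynomial $P$ over $\mathbb F_q$ of degree less than $k$, let $s_P=-1$ on the graph of $P$ and $s_P=1$ elsewhere. The model is indexed by $P$ and a bit $j\in\{0,1\}$:
$$\nu(x,j)=1+\delta s_P(x),\qquad\nu(x,1-j)=1 .$$
Assumption 1 holds with $\omega=2$, and $d_x(\nu,1)=2\delta$. Since $s_P^2=1$, a direct calculation for each value of $j$ gives
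$$\mu_1(x)=\frac12+\frac{\nu(x,1)-\nu(x,0)}{4-\delta^2}-\frac{(2j-1)\,\delta^2}{2(4-\delta^2)} .\tag{B1}$$

### B.2 The oracle

Fix a known probability measure $G$, and put $\lambda_x=tG(x)/2$. The oracle observes independent Poisson counts $Z_{xy}$ with means $\lambda_x\nu(x,y)$. The statistic $(2/t)\sum_x(Z_{x1}-Z_{x0})$ is unbiased for $\int\{\nu(x,1)-\nu(x,0)\}\,dG$ and has variance at most $5/t$. By (B1), it suffices to determine $j$ with error probability at most $2\exp(-ct\delta^2/\sqrt m)$.

Let $A=\{x:G(x)>1/(128k)\}$, so that $|A|\le128k$. In each of two cases we define statistics $S_0,S_1$ and estimate $j$ by the index of the larger one.

*Case 1: $G(A)\ge1/2$.* We use the $\chi^2$ statistic of Acharya et al. (2015),
$$S_y=\sum_{x\in A}\frac{(Z_{xy}-\lambda_x)^2-Z_{xy}}{\lambda_x}.$$
If $Z$ is Poisson with mean $\lambda v$, then $(Z-\lambda)^2-Z$ has mean $\lambda^2(v-1)^2$ and variance $2\lambda^2v^2+4\lambda^3v(v-1)^2$. Hence $\mathbb ES_{1-j}=0$ and $\mathbb ES_j\ge t\delta^2/4$, and both variances are at most $C(k+t\delta^2)$. By Chebyshev's inequality, the error probability is at most $C(k+t\delta^2)/(t\delta^2)^2$.

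*Case 2: $G(A)<1/2$.* Let $G'$ be the restriction of $G$ to the complement of $A$. Two distinct graphs share fewer than $k$ points, so their intersection has $G'$-mass at most $1/128$. At most 15 graphs have $G'$-mass at least $1/8$, since the union of 16 such graphs would have mass at least $2-120/128>1$.

Let $\mathcal L$ consist of the functions $s_Q$ of these graphs and the constant function $1$. Some $\sigma\in\mathcal L$ satisfies $\int\sigma s_P\,dG'\ge1/4$. If $s_P\in\mathcal L$, take $\sigma=s_P$. Otherwise take $\sigma=1$, for which the integral exceeds $1/2-2/8$. Define
$$S_y=\max_{\sigma\in\mathcal L}\sum_{x\notin A}\sigma(x)(Z_{xy}-\lambda_x).$$
Each of these at most 32 sums has variance at most $t$. Those with $y=1-j$ have mean zero, and one with $y=j$ has mean at least $t\delta/8$. The error probability is therefore at most $C/(t\delta^2)$.

In both cases, the error probability is at most $1/4$ once $t\delta^2\ge C_1\sqrt k$, for an absolute constant $C_1$. Split the Poisson sample into $\lfloor t\delta^2/(C_1\sqrt k)\rfloor$ independent parts and take a majority vote. Hoeffding's inequality gives the required bound, which is trivial for small $c$ if the number of parts is zero. This proves part (i).

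### B.3 The undersampled data

Draw $j$ and $P$ independently and uniformly. Let $F=F_P$ be uniform on the $2q$ points $(u,P(u)+b)$ with $u\in\mathbb F_q$ and $b\in\{0,1\}$. At such a point, $s_P=2b-1$. Hence $\int s_P\,dF_P=0$, and (B1) gives
$$\vartheta=\frac12-\frac{(2j-1)\,\delta^2}{2(4-\delta^2)} .$$
The two possible values of $\vartheta$ are more than $\delta^2/4$ apart.

The numbers of retained controls, of treated with $Y=0$ and of treated with $Y=1$ are independent Poisson variables. Their means are $m$, $n/2$ and $n/2$, whatever $(j,P)$ is. Given these counts, the first coordinates $u_i$ are i.i.d. uniform. They are independent of $(j,P)$ and of the unobserved bits $b_i$. The law of the bits depends on $j$ but not on $P$.

Let $\mathcal A$ be the event that at most $k-2$ units are retained and that their first coordinates are distinct. By Markov's inequality and a union bound,
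$$\mathbb P[\mathcal A^c]\le\frac{2m}{12m}+\frac{k^2}{2q}\le\frac13 .$$
The values of $P$ at any $k$ distinct points are independent and uniform. On $\mathcal A$, the second coordinates $P(u_i)+b_i$ are therefore i.i.d. uniform, given $j$, the first coordinates and the bits. So on $\mathcal A$ the data are independent of $j$.

Let $\bar g$ be the average of $g$ over $\mathbb F_q^2$. Since $T+\bar g$ is a function of the data,
$$\mathbb P\big[\mathcal A,\ |T+\bar g-\vartheta|\ge\delta^2/8\big]\ge\tfrac12\,\mathbb P[\mathcal A]\ge\tfrac13 .$$

It remains to compare $\bar g$ with
$$\int g\,dF_P=\frac1{2q}\sum_{u\in\mathbb F_q}\big\{g(u,P(u))+g(u,P(u)+1)\big\}.$$
On $\mathcal A$, condition on the data, $j$ and the bits. This fixes at most $k-2$ values of $P$, so the remaining values are uniform and pairwise independent. Therefore $\int g\,dF_P-\bar g$ has conditional mean at most $2Kk/q$ in absolute value, and conditional variance at most $K^2/q$. Choose $q$ so large that, by Chebyshev's inequality, this difference exceeds $\delta^2/40$ in absolute value with conditional probability at most $1/12$. Then
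$$\mathbb P\big[|\widetilde\vartheta-\vartheta|\ge\delta^2/10\big]\ge\tfrac13-\tfrac1{12}=\tfrac14 .$$
This holds on average over $(j,P)$, and hence for at least one pair. This proves part (ii). ∎
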